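# QUADRATIC PROGRAMMING WITH M-MATRICES AND GAUSSIAN LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We count the matrix equations solved by Chandrasekaran's method when the linear term has independent, identically distributed normal components. For every symmetric, diagonally dominant M-matrix and every mean, we bound the count with high probability in terms of the Euclidean column norms of the inverse. We then take the Laplacian on a $d$-dimensional grid of side $m$, with mean zero, and show that dimension four is critical. With probability tending to one, the count is (1) $m^{1/2+o(1)}$ for $d=1$, (2) between a fixed positive power of $m$ and $m^{1-d/4+o(1)}$ for $d=2,3$, and (3) at most a power of $\ln m$ for $d\ge4$. On these grid problems, the partial updating of Luk and Pagano with a diagonal matrix saves at most a logarithmic factor.

## 1. Introduction

This paper concerns the quadratic program

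$$\min_x\ v(x)=\tfrac12x^TAx-x^Tb\qquad\text{subject to}\quad x\ge0, \tag{1.1}$$

where $A$ is a symmetric M-matrix of order $n\ge2$ and the load $b$ is random. Our main example is the following.

DEFINITION 1.1. For a function $y$ on $\mathbb Z^d$, let $(Ly)_i=\sum_{j\sim i}(y_i-y_j)$, the sum being over the $2d$ neighbors of $i$. The *grid matrix* is the principal submatrix of $L$ on $\Lambda=\{1,\dots,m\}^d$, so that $n=m^d$.

Chandrasekaran's method [7] solves (1.1) through $T\le n$ matrix equations. Luk and Pagano [12] inserted cheap "partial updates" between the equations. They tested both methods on grid matrices with $d=1,2$ and $b_i=8-20r_i$, with $r_i$ uniform on $(0,1)$. No run needed more than nine equations. That load has negative mean, and it leaves a large share of the variables at their bounds. We ask what happens when the bias is removed.

Chandrasekaran's iteration is a form of the primal-dual active set method [9] and of Howard's algorithm [1], for which finite termination and local superlinear convergence are known. Papadopoulos and Hintermüller [13] show that in obstacle problems the constrained set is peeled one layer at a time, and they observe counts proportional to $m$ for smooth data. Todd's average-case bound for complementary pivoting [14] assumes sign invariance, which M-matrices lack. For general Markov decision processes, policy iteration can remain slow under random perturbation [8]. We know of no published analysis of $T$ for a fixed M-matrix and an unbiased random load.

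We use the normal law in place of the uniform one. Theorem 3.1 bounds $T$ for all symmetric, diagonally dominant M-matrices and all means. For the grid matrix and mean zero, the following bounds hold up to constant factors, with probability tending to one as $m\to\infty$. Here $\kappa>0$ is a constant.

| $d$ | lower bound on $T$ | upper bound on $T$ |
|---|---|---|
| 1 | $m^{1/2}(\ln m)^{-3/2}$ | $m^{1/2}\ln m$ |
| 2 | $m^{\kappa}$ | $m^{1/2}(\ln m)^{5/2}$ |
| 3 | $m^{\kappa}$ | $m^{1/4}(\ln m)^{5/2}$ |
| 4 | | $(\ln m)^{11/4}$ |
| $\ge5$ | | $(\ln m)^{5/2}$ |

Informally, the constrained sites form a set of dimension $d/2$. The outer part of such a set shields its inner part when $d/2>d-2$, that is, when $d<4$.

The solution of the grid problem is the odometer of a divisible sandpile. Its *size* is known to change behavior at $d=4$ (see [11] and [3]), and our comparison with a shifted solution of $A\Phi=b$ follows [11]. Lemma 5.2 adapts Bourgain's argument on the dimension of harmonic measure [5], which has a lattice version in [2]. Lemma 5.3 uses a classical Harnack argument for obstacle problems (cf. [6]).

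Let $g(x)=Ax-b$. The solution $x^*$ and its *slack* $s^*=g(x^*)$ are characterized by $x^*\ge0$, $s^*\ge0$ and $x_i^*s_i^*=0$. Equivalently,

$$a_{ii}x_i^*=\Big(b_i+\sum_{j\ne i}|a_{ij}|x_j^*\Big)_+,\qquad s_i^*=\Big(-b_i-\sum_{j\ne i}|a_{ij}|x_j^*\Big)_+ . \tag{1.2}$$

NOTATIONS.

(1) $G_S$ is $A_{SS}^{-1}$ padded with zeros, $1_S$ is the indicator vector of $S$, and $P^*$ is the support of $x^*$. For a nonnegative vector $s$, we write $s(S)=\sum_{i\in S}s_i$.

(2) The *subproblem* on $S$ has data $A_{SS}$ and $b_S$. Its solution is extended by zero.

(3) $\zeta$ has independent standard normal components, and $\ell=4\sqrt{\ln n}$. Thus $\Pr(|\zeta_i|\ge\ell)\le n^{-8}$.

(4) $c$ and $C$ are positive constants that may change from line to line. They depend at most on $d$.

LEMMA 1.1 (Maximum principle). If $Az\ge f$ on $S$ and $z\ge0$ off $S$, then $z\ge G_Sf$.

Proof. We have $A_{SS}z_S\ge f_S$ and $A_{SS}^{-1}\ge0$. □

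It follows that $G_S$ increases with $S$, that every $y\ge0$ with $Ay\ge b$ dominates $x^*$, and that $x^*$ is nondecreasing in $b$. By (1.2), $s^*$ is nonincreasing in $b$ and $s_i^*\le|b_i|$. We also apply the lemma to $L$ on finite sets $S$, where $z\ge0$ is needed only at the outside neighbors of $S$.

## 2. Linear Complementarity Problem

We allow the method to start from any set $P_0$ on which $x^0=G_{P_0}b$ is positive.

ALGORITHM 2.1 (Chandrasekaran's method). For $t=0,1,\dots$:

1. Let $J:=\{i\notin P_t\mid g_i(x^t)<0\}$. Stop if $J$ is empty.
2. Let $P_{t+1}:=P_t\cup J$ and $x^{t+1}:=G_{P_{t+1}}b$. □

By [12, Theorem 2.1], $x^t$ is positive on $P_t$ and increases to $x^*$. We keep the sequences constant after termination. The number of executions of step 2 from $P_0=\emptyset$ is $T$.

LEMMA 2.1. Let primes denote a run on a subproblem, possibly the whole problem, with a load $b'\le b$. If $P'_u\subseteq P_t$, then $P'_{u+1}\subseteq P_{t+1}$.

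Proof. Lemma 1.1 gives $x'^u\le x^t$. Hence $g_i(x^t)\le g_i'(x'^u)<0$ for $i\in P'_{u+1}\setminus P_t$. □

The next lemma shows that convergence is fast when the constrained set is sparse.

LEMMA 2.2. Assume $\|A\|_2\le2$. Let $Z$ be the complement of $P_0$, and put $\gamma=\|G_{P^*}1_Z\|_\infty$ and $\Delta_t=v(x^t)-v(x^*)$. Then $\Delta_{t+k}\le\Delta_t/2$ whenever $k\ge6\sqrt\gamma$.

Proof. The vector $f^u=(-g(x^u))_+$ is supported on $P_{u+1}\setminus P_u$, and $x^{u+1}-x^u=G_{P_{u+1}}f^u$. Thus

$$\Delta_u-\Delta_{u+1}=\tfrac12(f^u)^TG_{P_{u+1}}f^u\ge\tfrac14\|f^u\|_2^2 .$$

The supports are disjoint subsets of $Z$, and $\|(G_{P^*})_{ZZ}\|_2\le\gamma$. So $f=\sum_{u\ge t}f^u$ satisfies $f^TG_{P^*}f\le4\gamma\Delta_t$.

The vector $e=x^*-x^t$ is supported on $P^*$, and $e^TAe=2\Delta_t$. For $u\ge t$, convexity and monotonicity give

$$\Delta_u\le-g(x^u)^T(x^*-x^u)\le(f^u)^Te .$$

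Summing and using the Cauchy–Schwarz inequality, we get

$$(k+1)\Delta_{t+k}\le f^Te\le(f^TG_{P^*}f)^{1/2}(e^TAe)^{1/2}\le\sqrt{8\gamma}\,\Delta_t .\qquad\square$$

Now fix an M-matrix $B\ge A$, for example the diagonal of $A$.

ALGORITHM 2.2 (Luk and Pagano's method). Start with $x=0$ and $P=\emptyset$. Let $J$ always denote the current set $\{i\notin P\mid g_i(x)<0\}$. Repeat while $J$ is nonempty:

1. While $J$ is nonempty, make a *partial update*: set $x_J:=-B_{JJ}^{-1}g_J(x)$ and add these indices to $P$.
2. Let $x:=G_Pb$. □

Let $\hat T$ be the number of executions of step 2.

THEOREM 2.1.

(1) We always have $\hat T\le T$.

(2) If $A$ is the grid matrix, $b=\zeta$ and $B$ is diagonal, then $T\le C\hat T\ln n$ with probability tending to one.

Proof. A partial update makes $x_J$ positive, leaves $g_J\le0$ because $A_{JJ}\le B_{JJ}$, and raises no other gradient. Hence $g_P(x)\le0$ throughout, and $x$ increases to $x^*$.

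(1) If $P\supseteq P_t$ after an execution of step 2, then $x\ge x^t$. As in Lemma 2.1, $P\cup J\supseteq P_{t+1}$. The claim follows by induction.

(2) If $P\subseteq P_t$ at any time, then $x\le x^t$ by Lemma 1.1, and so $P\cup J\subseteq P_{t+1}$. There are therefore at least $T$ partial updates in all. We show that each execution of step 1 contains at most $C\ln n$ of them.

Until $i$ is released, the run agrees with the run in which variable $i$ is deleted. The latter produces at most $2n+1$ vectors, all independent of $\zeta_i$. Hence, with probability $1-O(1/n)$, every variable has $|g_i|>n^{-3}$ at its release. Also $|g_i|\le n^3$ at release, provided $\|\zeta\|_\infty\le\ell$ and $n$ is large, since $\|A^{-1}\|_\infty\le m^2$.

Let $J_0,J_1,\dots$ be the sets released in one execution of step 1, and let $f_i$ be the value of $|g_i|$ at release. An index $i\in J_k$, $k\ge1$, had a nonnegative gradient before $J_{k-1}$ was updated. So

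$$f_i\le\frac1{2d}\sum_{j\in J_{k-1},\ j\sim i}f_j .$$

Iterating gives a sum over self-avoiding paths of $k$ steps, of which there are at most $2d(2d-1)^{k-1}$. Thus $n^{-3}\le n^3(1-\frac1{2d})^{k-1}$, and $k\le C\ln n$. □

## 3. Diagonally Dominant Problem

In this section, $b=\zeta+\mu\mathbf 1$ with $\mu$ real. We first show that the constrained variables can be counted by their slack.

LEMMA 3.1. Let $A$ be a symmetric M-matrix of order at most $n$, let $w\ge0$ be a fixed vector, and let $Z$ be the complement of $P^*$. Outside an event of probability $n^{-4}$, the condition $\|\zeta\|_\infty\le\ell$ implies

$$w(Z)\le C\big(\ell\,w^Ts^*+\|w\|_\infty\ln n\big).$$

Proof. Assume $\|w\|_\infty=1$. The event $P^*=P$ says that $G_Pb$ is positive on $P$ and that $\zeta_j\le z_j$ for $j\notin P$, where the $z_j$ depend only on $\zeta_P$. On this event, $s_j^*=z_j-\zeta_j$. Given $P^*=P$ and $\zeta_P$, the slacks are therefore independent. We may assume that all $z_j\ge-\ell$, since otherwise $\|\zeta\|_\infty>\ell$.

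The logarithmic derivative of the normal distribution function at $z$ is at most $1+(-z)_+$. So the indicator $I_j$ of $s_j^*\ge1/\ell$ has conditional mean at least $e^{-3}$, and

$$\mathbb E\exp\Big(-\sum_{j\in Z}w_jI_j\Big)\le\exp\big(-\tfrac12e^{-3}w(Z)\big)$$

conditionally. By Markov's inequality, $\sum w_jI_j\ge\frac12e^{-3}w(Z)-4\ln n$ except with probability $n^{-4}$. Finally, $I_j\le\ell s_j^*$. □

THEOREM 3.1. Let $A$ be a symmetric M-matrix with $A\mathbf 1\ge0$, and put

$$\rho=\max_ia_{ii}\cdot\max_i\big((A^{-2})_{ii}\big)^{1/2}.$$

For every $\mu$, with probability at least $1-1/n$,

$$\hat T\le T\le C\rho^{1/2}(\ln n)^{5/2},$$

where $C$ is an absolute constant.

Proof. Scaling $A$ does not change $T$, so let $\max a_{ii}=1$. Then $\|A\|_2\le2$ and $\rho\ge1$. Since $T\le n$, we may assume that $n$ is large and $\rho\le n^2$.

Put $\Phi=A^{-1}\zeta$ and $h=\ell\rho$. Except with probability $2n^{-7}$, we have $\|\zeta\|_\infty<\ell$ and $\|\Phi\|_\infty\le h$. Then $T\le1$ if $|\mu|\ge\ell$, so assume $|\mu|<\ell$. The vector $y=\Phi+h\mathbf 1$ satisfies

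$$0\le y\le2h\mathbf 1,\qquad Ay\ge\zeta . \tag{3.1}$$

We compare the run with one in which the mean is raised in stages. Write $x(\lambda)$, $s(\lambda)$ and $P(\lambda)$ for the solution, slack and support under the load $\zeta+\lambda\mathbf 1$. Let $k$ be the largest integer with $-\ell2^{-k}<\mu$ and $2^k\le n$. Put $\lambda_j=-\ell2^{-j}$ for $0\le j\le k$, and $\lambda_{k+1}=\mu$.

Stage $j$ is Algorithm 2.1 for the load $\zeta+\lambda_{j+1}\mathbf 1$, started from $P(\lambda_j)$. This start is admissible because the load has increased. As $P(\lambda_0)$ is empty, Lemma 2.1 shows that $T$ is at most the total length of the stages.

Fix a stage, and write $\lambda=\lambda_j<0$, $\lambda'=\lambda_{j+1}$ and $P'=P(\lambda')$. We claim that

$$\|G_{P'}\|_\infty\le4h/|\lambda| . \tag{3.2}$$

If $\lambda'\le\lambda/2$, then $A(y-x(\lambda'))\ge|\lambda|/2$ on $P'$, and (3.2) follows from Lemma 1.1 and (3.1). Otherwise $|\lambda|<2\ell/n$, and $\|G_{P'}\|_\infty\le n\rho\le2h/|\lambda|$.

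Let $\theta=|\lambda|/h$ and $W=(A+\theta I)^{-1}$. This matrix is not random. Its entries lie in $[0,\rho]$, and $\theta W\mathbf 1\le\mathbf 1$. Since $0\le x(\lambda)\le y$, we have $\|x(\lambda)-\Phi\|_\infty\le h$. Hence

$$Ws(\lambda)=(I-\theta W)(x(\lambda)-\Phi)+|\lambda|W\mathbf 1\le3h\mathbf 1 .$$

Let $Z$ be the complement of $P(\lambda)$. Lemma 3.1, applied to each row of $W$, gives $\|W1_Z\|_\infty\le C\rho\ln n$ except with probability $n^{-3}$.

Let $W'$ be $(A_{P'P'}+\theta I)^{-1}$ padded with zeros. Then $0\le W'\le W$ and $G_{P'}=(I+\theta G_{P'})W'$. By (3.2),

$$\|G_{P'}1_Z\|_\infty\le5\|W1_Z\|_\infty\le C\rho\ln n .$$

By Lemma 2.2, the gap $\Delta_t$ of this stage is halved every $C(\rho\ln n)^{1/2}$ steps.

It remains to count the halvings. The initial gap is at most $\frac12\|A^{-1}\|_2\|\zeta+\lambda'\mathbf 1\|_2^2\le n^5$. The first bracket in (1.2) increases at least at unit rate with $\zeta_i$. So, except with probability $n^{-3}$, every positive component of $x(\lambda')$ exceeds $n^{-4}$. Before termination, the iterate vanishes at some $i\in P'$, and then

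$$\Delta_t\ge\frac{x_i(\lambda')^2}{2(A^{-1})_{ii}}\ge\tfrac12n^{-10}.$$

Thus $C\ln n$ halvings end the stage. There are at most $1+\log_2n$ stages, and the exceptional probabilities total less than $1/n$. □

COROLLARY 3.1. The upper bounds in the table hold for $d\ge2$, whatever the mean $\mu$.

Proof. The grid matrix has eigenvalues at least $c|k|^2/m^2$, for $k\in\Lambda$, and orthonormal sine eigenvectors with entries at most $Cm^{-d/2}$ in modulus. Hence $\rho^2\le Cm^{4-d}\sum_{k\in\Lambda}|k|^{-4}$. This is $O(m^{4-d})$ for $d\le3$, $O(\ln m)$ for $d=4$, and $O(1)$ for $d\ge5$. □

## 4. One-Dimensional Problem

From now on, $A$ is the grid matrix and $b=\zeta$. Our lower bounds rest on a lemma valid in every dimension.

DEFINITION 4.1. Let $\Lambda'\subseteq\Lambda$. Suppose $0\le u\le F$ on $\mathbb Z^d$, and $Lu=0$ at each site of $\Lambda'$ where $u>0$. The restriction $\omega$ of $-Lu$ to $\Lambda'$ is a *flux of height $F$*.

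A flux is nonnegative and is supported on the zeros of $u$.

LEMMA 4.1. Let $x'$ and $s'$ be the solution and slack of the subproblem on $\Lambda'$, and let $F=\max_ix_i^*$. There are fluxes $\omega^0,\dots,\omega^T$ of height $F$ such that

$$s_i'\le s_i^*+\sum_{t=0}^T\min(s_i',\omega_i^t)\qquad\text{for all }i\in\Lambda'.$$

Proof. Let $K_t=\{i\in\Lambda'\setminus P_t\mid x_i'=0\}$. Let $u$ equal $0$ on $K_t$ and $F$ off $\Lambda'$, with $Lu=0$ elsewhere. Let $\omega^t$ be its flux, and put $z=x^t-x'$.

A site where $z>u$ lies in $\Lambda'\cap P_t$. There $L(z-u)=-s'\le0$. By Lemma 1.1 there is no such site. Hence, for $i\in K_t$,

$$g_i(x^t)=s_i'-\sum_{j\sim i}z_j\ge s_i'-\omega_i^t .$$

If $i\in K_t\setminus K_{t+1}$, the left side is negative, so $s_i'<\omega_i^t$. If $i\in K_T$, we get $s_i'\le s_i^*+\omega_i^T$. If $i\notin K_0$, then $s_i'=0$. Each case gives the claim. □

THEOREM 4.1. For $d=1$, with probability tending to one,

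$$c\,n^{1/2}(\ln n)^{-3/2}\le T\le C\,n^{1/2}\ln n .$$

Proof. We may assume $|\sum_{i\in I}\zeta_i|\le\ell|I|^{1/2}$ for every interval $I\subseteq\Lambda$. Let $x$ and $s^I$ belong to the subproblem on $I$, whose sites we number $1,\dots,r$. Summing the gradients gives $s^I(I)=x_1+x_r-\sum_I\zeta_i$.

If $\{1,\dots,j\}$ is a component of the support of $x$, then $-x_j=x_1-(\zeta_1+\dots+\zeta_j)$. So $x_1\le\ell r^{1/2}$, and the same holds for $x_r$. Therefore

$$-\sum_{i\in I}\zeta_i\le s^I(I)\le3\ell|I|^{1/2}. \tag{4.1}$$

For the upper bound, bisect $\Lambda$ repeatedly. By Lemma 3.1 and (4.1), with probability tending to one, the solution on each resulting interval $I$ has at most $C|I|^{1/2}\ln n$ zeros. Let $T(I)$ be the count on $I$, and let $I'$ and $I''$ be its halves. By Lemma 2.1, after $\max(T(I'),T(I''))$ steps only zeros of the two half solutions remain constrained. Each later step releases at least one of them. Thus

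$$T(I)\le\max(T(I'),T(I''))+C|I|^{1/2}\ln n,$$

and we sum a geometric series.

For the lower bound, cut $\Lambda$ into $\nu=\lfloor\ln^2n\rfloor$ nearly equal intervals. By (4.1) and independence, their slacks total at least $c(\nu n)^{1/2}$ with probability tending to one. In Definition 4.1, $u$ vanishes between any two of its zeros in an interval, so a flux is supported on at most two sites. Lemma 4.1 and (4.1) now give

$$c(\nu n)^{1/2}\le3\ell n^{1/2}+2\nu\ell(T+1).\qquad\square$$

## 5. Two- and Three-Dimensional Problems

In this section, $d\in\{2,3\}$. A flux may now reach many sites, but we show that it overlaps very little of the slack.

We write $\lambda Q$ for the cube concentric with $Q$ and $\lambda$ times as wide, and $B(i,r)$ for the ball in the maximum norm. A function $H$ is *harmonic* where $LH=0$. Facts (a)–(c) below are standard [10, Chapters 4 and 6], and (d) is summation by parts.

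(a) There is a function $\Gamma$ with $L\Gamma=1_{\{0\}}$. It equals $c|i|^{-1}+O(|i|^{-3})$ for $d=3$, and $-c\ln|i|+\text{const}+O(|i|^{-2})$ for $d=2$.

(b) The $(i,j)$ entry of $G_{B(i,2r)}$ is at least $cr^{2-d}$ for $j\in B(i,r)$. For $j\in B(i,2r)$, it is at most $C/(1+|i-j|)$ if $d=3$, and at most $C\ln(Cr/(1+|i-j|))$ if $d=2$.

(c) (Harnack's inequality.) Let $K$ be a compact subset of a connected open set $V\subset\mathbb R^d$. For large $R$, the values on $RK$ of a nonnegative lattice function harmonic on $RV$ differ by a factor bounded in terms of $K$ and $V$.

(d) A smooth cutoff $0\le\psi\le1$ for a cube of side at most $R$, with transition width $\theta R\le R$, can be chosen with $|L\psi|\le C(\theta R)^{-2}$. Then $|\psi^TLy|\le C\theta^{-2}R^{d-2}\max|y|$, the maximum being over the support of $L\psi$.

Let $Q$ have side $R$. The *potential* of a vector $f$ is $\Phi_i=\sum_{z\in3Q}\Gamma(i-z)f_z$, so that $L\Phi=f$ on $3Q$. Define the seminorm

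$$Y_Q(f)=R^{d/2-2}\max_{i\ne j\in4Q}|\Phi_i-\Phi_j|\,(R/|i-j|)^{1/4}.$$

Let $\eta\in\{\frac14,\frac13\}$. Using (a) separately for $|i-z|\ge2|i-j|$ and $|i-z|<2|i-j|$, we get

$$|\Gamma(i-z)-\Gamma(j-z)|\le C|i-j|^\eta\big[(1+|i-z|)^{2-d-\eta}+(1+|j-z|)^{2-d-\eta}\big].$$

As $z$ ranges over a cube of side $r$, the right side has Euclidean norm at most $C|i-j|^\eta r^{2-d/2-\eta}$. This step needs $d<4$. Taking $\eta=\frac14$ gives

$$Y_Q(f)\le C(r/R)^{1/4}\|f\|_2\quad\text{if $f$ is supported in a cube of side }r\le3R. \tag{5.1}$$

Now let $f=\Pi\zeta$, with $\Pi$ an orthogonal projection. Taking $\eta=\frac13$ shows that $\Phi_i-\Phi_j$ is normal with standard deviation at most $CR^{2-d/2}(|i-j|/R)^{1/3}$. Kolmogorov's chaining estimate then yields

$$\mathbb E\,Y_Q(\Pi\zeta)\le C. \tag{5.2}$$

In the four lemmas below, $x$ and $s$ are the solution and slack of the subproblem on a cube $\Lambda'$.

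LEMMA 5.1.

(1) If $x_i=0$ and $L\Psi\le\zeta$ on $B(i,2r)\subseteq\Lambda'$, then

$$s(B(i,r))\le Cr^{d-2}\Big(\max_{B(i,2r+1)}\Psi-\Psi_i\Big).$$

(2) If $Q$ has large side $R$ and $3Q\subseteq\Lambda'$, then $\mathbb E\,s(Q)\le CR^{d/2}$.

(3) If moreover $3Q=\Lambda'$, then $\Pr(s(Q)\ge R^{d/2})\ge c$.

Proof.

(1) We have $L(x-\Psi+\max\Psi)\ge s$ on $B(i,2r)$. Apply Lemma 1.1, evaluate at $i$, and use (b).

(2) Cover $Q$ by boundedly many cubes of side at most $R/4$. Apply (1) to those that contain a zero of $x$ in $Q$, with $\Psi$ the potential of $\zeta$. Then use (5.2).

(3) Write $\zeta=f-a$ on $3Q$, where $-a$ is the average of $\zeta$ there. Then $f$ and $a$ are independent. Let $\Phi$ be the potential of $f$, and let $y=\Phi-\min_{4Q}\Phi$. If $a\ge0$, then $0\le x\le y$ on $3Q$ by Lemma 1.1. Since $s=a+L(x-y)$, fact (d) gives $s(Q)\ge caR^d-CR^{d/2}Y_Q(f)$. By (5.2), $Y_Q(f)\le C$ with probability at least $\frac12$. Independently, $aR^{d/2}$ exceeds any given constant with probability bounded below. □

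Now let $\Lambda'=3\Omega$, where $\Omega$ has side $N=4^q$ and $q$ is large. Divide $\Omega$ into $4^d$ equal *children*, and continue down to single sites. A *subcube* is a member of this tree.

DEFINITION 5.1. A subcube $Q$ of side $R\ge1/\delta$ is *solid* if it has a child $D$, and there is an $a>0$, such that every subcube $Q'\subseteq Q$, of side $tR$, satisfies

$$\big|s(Q')-a|Q'\cap D|\big|\le\delta aR^d, \tag{5.3}$$

$$s(Q')\le C_0aR^d\big(t^d+\delta t^{d-7/4}\big)\qquad\text{if }t\le\tfrac14. \tag{5.4}$$

Here $C_0$ is the constant in (5.9) below, which depends only on $d$. The next lemma fixes $\delta$. In a solid cube the slack is spread almost evenly through $D$, and a flux cannot be spread in this way.

LEMMA 5.2. There are $\delta,\varepsilon>0$, depending only on $d$, with the following property. Let $\sigma(i)$ be the number of solid subcubes containing $i$. Then every flux $\omega$ on $\Lambda'$ satisfies

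$$\sum_{i\in\Omega}4^{\varepsilon\sigma(i)}\sqrt{s_i\omega_i}\le\sqrt{s(\Omega)\omega(\Omega)} . \tag{5.5}$$

Proof. For a solid cube $Q$, we shall find disjoint proper subcubes $Q'$ that cover the support of $\omega$ in $Q$ and satisfy

$$\sum_{Q'}\Big(\frac{\operatorname{side}Q}{\operatorname{side}Q'}\Big)^\varepsilon\sqrt{s(Q')\omega(Q')}\le\sqrt{s(Q)\omega(Q)} . \tag{5.6}$$

Then (5.5) follows for every subcube, counting only the solid cubes inside it, by induction on the side. One uses (5.6) at a solid cube, and the Cauchy–Schwarz inequality over the children at any other cube.

We choose a large $\Theta$, then a large power $M$ of $4$, then a small $\delta$. We may assume $\omega(Q)>0$ and rescale so that $s(Q)=\omega(Q)=1$. Call the subcubes of $Q$ of side $r_0=R/(4M)$ *cells*. For a subcube $Q'$ of a cell, write $\tau=\operatorname{side}Q'/r_0$. If $\delta$ is small, (5.3) and (5.4) give

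$$0.9\le M^ds(E)\le1.1\ \text{ for cells }E\subset D,\qquad s(Q')\le3C_0M^{-d}\tau^{d-7/4}. \tag{5.7}$$

It suffices to find a cover by subcubes of cells with

$$\sum_{Q'}\tau^{-1/32}\sqrt{s(Q')\omega(Q')}\le1-M^{-d}/40 . \tag{5.8}$$

Indeed, (5.6) then holds once $\varepsilon\le\frac1{32}$ and $(4M)^\varepsilon(1-M^{-d}/40)\le1$.

*Case 1: some cell $E\subset D$ has $M^d\omega(E)\notin[\frac12,2]$.* Take all the cells. Their sum in (5.8) equals $1-\frac12\sum_E(\sqrt{s(E)}-\sqrt{\omega(E)})^2$, which is small enough by (5.7).

*Case 2: there is no such cell.* Call a subcube $Q'$ of a cell in $\frac12D$ *heavy* if

$$\omega(5Q')>\Theta M^{-d}\tau^{d-15/8}.$$

Suppose a cell $E\subset\frac12D$ contains a site $i$ with $\omega_i>0$ that lies in no heavy cube. Let $u$ be the function defining $\omega$, so that $u_i=0$. The function $H=u+G_{B(i,2r_0)}\omega$ dominates $u$ and is harmonic on $B(i,2r_0)$. By (b),

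$$H_i\le C\sum_{r=1,4,\dots,r_0}r^{2-d}\omega(B(i,2r))\le C\Theta M^{-d}r_0^{2-d}.$$

By (c), $u\le C\Theta M^{-d}r_0^{2-d}$ on $E$. If this held for every cell of $\frac12D$, then (d) would give

$$\omega(\tfrac14D)\le C(Mr_0)^{d-2}\,\Theta M^{-d}r_0^{2-d}=C\Theta M^{-2}.$$

But $\omega(\frac14D)\ge\frac124^{-d}$, which is a contradiction for large $M$.

Hence there is a cell $E\subset\frac12D$ in which the heavy cubes cover the support of $\omega$. Since $\omega(5E)\le CM^{-d}$, it contains at most $C\Theta^{-1}\tau^{15/8-d}$ heavy cubes of relative side $\tau$. By (5.7), for large $\Theta$,

$$\sum_{\text{heavy }Q'\subseteq E}\tau^{-1/16}s(Q')\le C\Theta^{-1}M^{-d}\sum_{\tau=1,1/4,\dots}\tau^{1/16}\le s(E)/4 .$$

Take the maximal heavy cubes in $E$, together with all other cells. By the Cauchy–Schwarz inequality, the former contribute at most $\frac12\sqrt{s(E)\omega(E)}$ to (5.8). The whole sum is thus at most $1-\frac12\sqrt{s(E)\omega(E)}$, which proves (5.8). □

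We next show that solid cubes are common. Fix $o\in\Omega$, and let $Q_k$ be the subcube of side $4^k$ containing $o$. For $q/2<k\le q$, fix a child $D_k$ of $Q_k$ disjoint from $3Q_{k-1}$. Put

$$X_k=|D_k|^{-1/2}\sum_{i\in D_k}\zeta_i,\qquad \zeta^k=\zeta-X_k|D_k|^{-1/2}1_{D_k},\qquad Y_k=Y_{Q_k}(\zeta^k).$$

LEMMA 5.3. For every $K_1>0$ there is a $K_2>0$ such that, for large $q$, the conditions $x_o=0$, $Y_k\le K_1$ and $X_k\le-K_2$ imply that $Q_k$ is solid.

Proof. Write $Q=Q_k$, $D=D_k$, $R=4^k$, $a=-X_k|D|^{-1/2}$ and $h=K_1R^{2-d/2}$. Then $h/(aR^2)\le K_1/K_2$. Let $\Phi$ be the potential of $\zeta^k$, shifted so that $-Ch\le\Phi\le0$ on $4Q$. The function $y=x-\Phi$ is nonnegative on $4Q$, is at most $Ch$ at the zeros of $x$ there, and satisfies

$$Ly=s-a1_D\quad\text{on }3Q .$$

We first bound $y$ on $2Q$. Let $V=3Q\setminus D$ and $w=G_Vs$. By Lemma 1.1, $0\le w\le y$, so $w\le Ch$ at the zeros of $x$. At the other sites of $V$ it is harmonic. Hence $w\le Ch$ everywhere.

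The function $y-w$ is nonnegative, harmonic on $V$, and at most $Ch$ at $o\in2Q\setminus2D$. The region $V$ is connected because $d\ge2$, and it has one of finitely many shapes. By (c), $y\le Ch$ on $2Q\setminus2D$. Inside $2D$, we have $Ly\le0$ wherever $x>0$. So $y\le Ch$ on all of $2Q$.

Apply (d) to inner and outer cutoffs of $Q'$. As $s\ge0$, we get

$$\big|s(Q')-a|Q'\cap D|\big|\le CaR^d\big(\theta+\theta^{-2}K_1/K_2\big).$$

This gives (5.3) when $\theta$ is small and $K_2$ is large.

For (5.4), we may assume that $Q'$ contains a zero $i$ of $x$. The function $\Psi_j=\Phi_j+a|j-i|^2/(2d)$ has $L\Psi=\zeta^k-a\le\zeta$ on $3Q$. Lemma 5.1(1), with $r=tR$, gives

$$s(Q')\le C_0(tR)^{d-2}\big(at^2R^2+ht^{1/4}\big), \tag{5.9}$$

where $C_0$ depends only on $d$. This implies (5.4) when $K_1/K_2\le\delta$. □

LEMMA 5.4. There is a $\beta>0$, depending only on $d$, such that the set $U=\{i\in\Omega\mid\sigma(i)<\beta q\}$ satisfies $\mathbb E\,s(U)=o(N^{d/2})$ as $q\to\infty$.

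Proof. Fix $o\in\Omega$. Let $S_0=3Q_0$ and $S_j=3Q_j\setminus3Q_{j-1}$. Passing from $\zeta$ to $\zeta^k$ is an orthogonal projection acting within $S_k$. By (5.1),

$$\sum_kY_k\le C\sum_k\sum_{j\le k}4^{-(k-j)/4}\|\zeta_{S_j}\|_2\le C\sqrt q\,\|\zeta\|_2 .$$

Thus $\sum_kY_k$ is a seminorm of $\zeta$ with Lipschitz constant $C\sqrt q$. Its mean is at most $Cq$ by (5.2). Gaussian concentration [4, Chapter 5] says that a $1$-Lipschitz function of $\zeta$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. So we can fix $K_1$ such that $\sum_kY_k\le K_1q/4$ except with probability $N^{-2d}$.

Let $I_k$ be the indicator of $Y_k\le K_1$. It follows that

$$\Pr\Big(\sum_kI_k<q/4\Big)\le N^{-2d}. \tag{5.10}$$

Take $K_2$ from Lemma 5.3. Let $I_k'$ be the indicator of $X_k\le-K_2$, and let $p>0$ be its mean. Put

$$\phi_k=\big(e^{-I_k'}/(1-p/2)\big)^{I_k}.$$

The sets $D_k$ are disjoint. Let $\zeta^\perp$ be $\zeta$ with its average removed on each of them. The $X_k$ are independent of each other and of $\zeta^\perp$. Let $\mathcal F_k$ be generated by $\zeta^\perp$ and the $X_j$ with $j\le k$. Since $D_j$ misses $3Q_k$ for $j>k$, the indicator $I_k$ is $\mathcal F_{k-1}$-measurable.

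Given $\mathcal F_{k-1}$, the factor $\phi_k$ has mean at most $1$ and is nondecreasing in $X_k$. On the other hand, $\mathbb E(s_o\mid\mathcal F_k)$ is nonincreasing in $X_k$, because slacks are nonincreasing in the load. Oppositely monotone functions of one variable have nonpositive covariance. Hence $\mathbb E(s_o\phi_k\mid\mathcal F_{k-1})\le\mathbb E(s_o\mid\mathcal F_{k-1})$. Removing the factors from the largest $k$ downward, we obtain

$$\mathbb E\Big(s_o\prod_k\phi_k\Big)\le\mathbb E\,s_o .$$

Let $\beta=p/16$. If $s_o>0$ and $o\in U$, then $\sum I_kI_k'<\beta q$ by Lemma 5.3. If also $\sum I_k\ge q/4$, then $\prod\phi_k\ge e^{pq/8-\beta q}=e^{\beta q}$. On the event in (5.10), use $s_o\le|\zeta_o|$ and the Cauchy–Schwarz inequality. Altogether,

$$\mathbb E(s_o1_{\{o\in U\}})\le e^{-\beta q}\,\mathbb E\,s_o+N^{-d}.$$

Sum over $o$ and apply Lemma 5.1(2). □

THEOREM 5.1. There is a $\kappa>0$ such that, for the grid matrix with $d=2$ or $3$ and $b=\zeta$, we have $T\ge m^\kappa$ with probability tending to one. The same holds for $\hat T$ when $B$ is diagonal.

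Proof. Let $N=4^q$ be the largest power of $4$ not exceeding $m/\ln m$. Place $\nu\ge c(m/N)^d$ disjoint cubes $3\Omega_1,\dots,3\Omega_\nu$, each of side $3N$, in the central cube of $\Lambda$ of side $\lfloor m/3\rfloor$. Note that $\nu\to\infty$. Let $s^j$ be the slack of the subproblem on $3\Omega_j$, and let $U_j$ be its set from Lemma 5.4. Put $S=\sum_js^j(\Omega_j)$.

The following three statements hold with probability tending to one.

1. $S\ge c\nu N^{d/2}$. This follows from Lemma 5.1(3) and independence.
2. $\sum_j\big(s^*(\Omega_j)+s^j(U_j)\big)\le S/2$. By Lemma 5.1(2) for $\Lambda'=\Lambda$ and Lemma 5.4, the left side has mean at most $Cm^{d/2}+o(\nu N^{d/2})=o(\nu N^{d/2})$, and Markov's inequality applies.
3. $F=\max_ix_i^*\le C\ell m^{2-d/2}$. This follows from (3.1) and the estimate of $\rho$ in Corollary 3.1.

By (d), a flux of height $F$ on $3\Omega_j$ has $\omega(\Omega_j)\le CFN^{d-2}$. Lemma 5.2 therefore gives

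$$\sum_{i\in\Omega_j\setminus U_j}\min(s_i^j,\omega_i)\le N^{-\varepsilon\beta}\big(CFN^{d-2}s^j(\Omega_j)\big)^{1/2}.$$

This holds for every such flux, including those that depend on $\zeta$. Sum the inequality of Lemma 4.1 over $\Omega_j\setminus U_j$ and over $j$. By statement 2 and the Cauchy–Schwarz inequality,

$$S/2\le(T+1)N^{-\varepsilon\beta}\big(CFN^{d-2}\nu S\big)^{1/2}.$$

Statements 1 and 3 now yield

$$T+1\ge cN^{\varepsilon\beta}(N/m)^{1-d/4}\ell^{-1/2}=m^{\varepsilon\beta-o(1)}.$$

Any $\kappa$ smaller than $\varepsilon\beta$ for both values of $d$ will do. Theorem 2.1 gives the claim for $\hat T$. □

## 6. Conclusion

Under an unbiased Gaussian load on a grid, Chandrasekaran's method solves a number of matrix equations that grows polynomially in dimensions one to three, and at most polylogarithmically from dimension four on. Diagonal partial updating does not move this threshold. The exponent is $1/2$ for $d=1$. For $d=2,3$ we have not determined it: our $\kappa$ is very small, and we do not claim that $1-d/4$ is sharp. Our proofs use the normal law, and we have not treated uniform loads or two-sided bounds.
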